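# SHARING IS WORTH A FACTOR OF TWO: DIRECT SUMS OF ACTION-CONDITIONED PREDICTIVE REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Action-conditioned self-prediction selects state features whose future values are predictable under each action. When many tasks draw on one feature budget, a feature may be confined to one task or spread over several. Existing results imply that spreading gives no advantage for commuting kernels or for a single feature. We ask how much it can help in general, and whether an algorithm can tell. For the centered and whitened objective with symmetric kernels, we prove that shared features score at most twice as much as the best allocation of separate encoders. The constant two is optimal, even when all tasks are copies of one strictly positive, rapidly mixing environment. It is also the exact threshold of computability. A semidefinite program of polynomial size approximates the limiting score per task within a factor of two, while no algorithm, whatever its running time, achieves a smaller constant factor. It is even undecidable whether sharing nearly doubles the score or gains almost nothing.

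## 1 INTRODUCTION

Action-conditioned self-prediction trains an encoder so that its next output can be predicted from its current output and the action (Schwarzer et al., 2021; Khetarpal et al., 2024). Such encoders are increasingly trained on many tasks at once (Obando-Ceron et al., 2026). The simplest model of this setting has $D$ tasks with identical dynamics and a budget of $dD$ features. The learner can divide the features among the tasks, or let every feature take values on all of them. Since the tasks never interact, one might expect division to be optimal. Whether it is optimal is the direct sum question for this objective.

Anonymous (2026) proves that the centered and whitened objective is NP-hard to optimize for one rapidly mixing environment. Two further results of that paper settle special cases of our question. Its Theorem 5 solves the commuting case by selecting common eigenvectors, which can be chosen inside individual tasks. Its Appendix C.4 shows that a single optimal feature can be supported on one block of a block diagonal family. Neither argument covers several features and noncommuting actions. To our knowledge, that case has not been studied.

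In this paper, we answer the question by writing each centered action operator as $L+L^\top$. The score then splits into two terms. Separate encoders can always recover the first. The second is at most the first, with equality when the compressions of $L$ to the feature space are symmetric. We build environments in which the second term is substantial only if a given system of polynomial equations has approximate matrix solutions. Copies of the environment supply the dimensions that such solutions need. Our results are the following.

(1) For every fixed $d$, no algorithm approximates the limiting score per task within a constant factor below two. This holds for strictly positive symmetric kernels with spectral gap $3/4$ (Theorem 3).

(2) Sharing gains at most a factor of two, for identical or different tasks. A semidefinite program gives a matching approximation using only separate encoders (Theorems 4 and 5).

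(3) The gain can be arbitrarily close to two. Distinguishing gain near two from gain near one is undecidable, and the number of tasks needed to see a gain has no computable bound (Theorem 6).

## 2 Preliminaries

**Predictive score.** An environment consists of $m$ symmetric stochastic matrices $T_a\in\mathbb R^{n\times n}$. Algorithms receive rational entries. Let $V=\mathbf 1^\perp$ and $B_a=T_a|_V$, and assume some $B_a\neq0$. A centered and whitened encoder with $k$ features is a matrix $\Phi$ with $k$ orthonormal columns in $V$. Its score depends only on the projection $P=\Phi\Phi^\top$:

$$f(P)=\frac1m\sum_a\|\Phi^\top B_a\Phi\|_F^2=\frac1m\sum_a\operatorname{Tr}(PB_aPB_a).\tag{1}$$

Write $J_k$ for the maximum score, with $J_0=0$. The least prediction loss is $k-J_k$ (Anonymous, 2026). We call an environment *rapidly mixing* if every transition probability lies in $[1/(2n),3/(2n)]$ and every $B_a$ has norm $1/4$. Unmarked matrix norms are operator norms.

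**Shared encoders.** Consider $D$ tasks with a common action set. Features are whitened jointly and centered within each task, which excludes the trivially predictable task label. For $D$ copies of one environment, an encoder is a projection on $V\otimes\mathbb R^D$, scored by (1) with $B_a\otimes I_D$ in place of $B_a$. We omit such identity factors. Let $J_k^{(D)}$ be the best score at rank $k$. Appendix B.1 relates it to the original objective on the union of the tasks. By superadditivity, the *shared value* with $d$ features per task is

$$J_d^{\rm sh}=\lim_{D\to\infty}\frac{J^{(D)}_{dD}}{D}=\sup_{D\ge1}\frac{J^{(D)}_{dD}}{D}.$$

**Separate encoders.** Separate encoders correspond to block diagonal projections. We allow different tasks to receive different numbers of features. Their best limiting score per task at average budget $u$ is the concave envelope

$$J_u^{\rm sep}=\max\Big\{\sum_{k=0}^{n-1}w_kJ_k:\ w\ge0,\ \sum_k w_k=1,\ \sum_k kw_k=u\Big\}.$$

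Uneven allocation can matter by itself. The instance that Anonymous (2026) builds from the complete graph on $N$ vertices has $J_1=1/(4N^2)$, but $J_1^{\rm sep}\ge J_N/N=1/(8N)$. We therefore define the *gain from sharing* as

$$G_d=J_d^{\rm sh}/J_d^{\rm sep}\ge1.$$

**Polynomial relations.** A *system* $\mathcal R$ is a finite set of rational polynomials in noncommuting variables $o_1,\dots,o_q$ that contains every $o_b^2-1$. We require $q$ to be a perfect square. The system is *solvable* if its polynomials all vanish on some tuple of real symmetric matrices. It is *robustly unsolvable* if there is no norm bounded sequence of tuples of Hermitian matrices on which they all tend to zero in normalized Frobenius norm. That norm is $\|X\|_F/\sqrt s$ for an $s\times s$ matrix.

We use $\mathsf{MIP}^*=\mathsf{RE}$ (Ji et al., 2020) in the form of Bowen et al. (2025, Theorem 1.1).

**Theorem 1 (Undecidability of synchronous games).** *One can compute from a Turing machine a finite synchronous game with the following property. If the machine halts, some finite dimensional synchronous strategy wins with probability one. Otherwise, every such strategy wins with probability at most $1/2$.*

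Such a strategy assigns a projective measurement $(E_{x,y})_y$ to each question $x$. It answers $(x,x')$ by $(y,y')$ with probability equal to the normalized trace of $E_{x,y}E_{x',y'}$.

To obtain a system, write $E_{x,y}=(1+o_{x,y})/2$. Impose the equations of a projective measurement, and impose $E_{x,y}E_{x',y'}=0$ for every losing outcome on a question pair of positive probability. Add unused variables to make $q$ a square. If the machine halts, identifying $\mathbb C$ with $\mathbb R^2$ shows that the system is solvable. Otherwise it is robustly unsolvable, because approximate projective measurements are close to exact ones in normalized Frobenius norm, uniformly in the dimension (Kim et al., 2018). Since nonhalting is not recursively enumerable, we obtain the following consequence.

$(*)$ *No procedure halts on every robustly unsolvable system and on no solvable system.*

## 3 Undecidability

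We first turn a system into a family of action operators (Section 3.1). We then place these operators inside Markov kernels and derive the lower bound (Section 3.2).

### 3.1 Action Operators from Polynomial Relations

Fix a system $\mathcal R$, an even integer $r$, and a depth $K$. Let $\mathcal F$ have an orthonormal basis $(e_w)$ indexed by finite words over $[q]$. The operator $\ell_b$ sends $e_{bw}$ to $e_w$ and annihilates words that do not begin with $b$. Thus

$$\ell_b\ell_{b'}^\top=\delta_{bb'}I,\qquad \sum_{b=1}^q\ell_b^\top\ell_b\preceq I.\tag{2}$$

Put $\ell_0=I$. Let $\Pi$ project onto the span $\mathcal F_K$ of words shorter than $K$. Writing $R(\sqrt q\,\ell)=R(\sqrt q\,\ell_1,\dots,\sqrt q\,\ell_q)$, define

$$\Omega=\sum_{R\in\mathcal R}\sum_{b=0}^q\big(R(\sqrt q\,\ell)\ell_b\Pi\big)^\top\big(R(\sqrt q\,\ell)\ell_b\Pi\big),\qquad \gamma=\Pi(I+r\Omega)^{-1}.$$

The positive contraction $\gamma$ suppresses vectors on which the relations fail:

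$$\|R(\sqrt q\,\ell)\ell_b\gamma\|^2\le\|\gamma\Omega\gamma\|\le\frac1{4r}.\tag{3}$$

Each $\alpha\in\{0,\dots,q\}^r$ indexes an action. Set

$$L_\alpha=2^{-r/2}\,\ell_{\alpha_1}\otimes\cdots\otimes\ell_{\alpha_r},\qquad\Gamma=\gamma^{\otimes r},\qquad A_\alpha=\Gamma(L_\alpha+L_\alpha^\top)\Gamma.\tag{4}$$

The $A_\alpha$ are rational symmetric matrices on $\mathcal F_K^{\otimes r}$ of norm at most two. For a positive contraction $P\ne0$ on $\mathcal F_K^{\otimes r}\otimes\mathbb R^D$, let

$$g_r(P)=\sum_\alpha\operatorname{Tr}(PA_\alpha PA_\alpha),\qquad\Theta_r=\sup_{D,P}\frac{g_r(P)}{\operatorname{rank}P}.$$

**Proposition 2 (Value gap).** *There is a computable choice $K=K(\mathcal R,r)$ with these properties.*

*(i) If $\mathcal R$ is solvable, then for every even $r$ there are a task count $D$ and a projection $P$ of rank $D$ with $g_r(P)\ge(4-1/r)D$.*

*(ii) If $\mathcal R$ is robustly unsolvable, then $\limsup_{r\to\infty}\Theta_r\le2$.*

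*Proof sketch.* For (i), we assign to each word the corresponding product of solution matrices. On the resulting feature space, deleting a letter almost agrees with multiplying by a symmetric matrix. The contributions of $L_\alpha$ and $L_\alpha^\top$ then add coherently.

For (ii), any score above two per feature comes from the cross term $\sum_\alpha\operatorname{Tr}(YL_\alpha YL_\alpha)$, where $Y=\Gamma P\Gamma$. Because $\ell_0=I$, this term applies a lazy averaging step to $Y$ in each tensor factor. If it stays bounded away from zero per feature, a limit of these averages yields a density that is invariant in infinitely many commuting factors. We show that some factor almost preserves a spectral projection of that density. Compressing to this projection approximately solves $\mathcal R$. Appendices B.2–B.4 contain the full proof. □

### 3.2 Undecidability of Approximating the Shared Value

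**Theorem 3 (No approximation below two).** *Fix $d\ge1$ and $0<\varepsilon<1/2$. No algorithm returns, for every rapidly mixing environment, a rational $\widehat J$ with*

$$J_d^{\rm sh}/(2-\varepsilon)\le\widehat J\le J_d^{\rm sh}.$$

*Proof.* We adapt the Walsh embedding of Anonymous (2026). Let $N=d\dim\mathcal F_K^{\otimes r}$. Repeat each action $\alpha$ exactly $(8Nr)^2$ times. This gives $m$ actions $a$, with labels $\alpha(a)$. Take a power of two $n>N+m$ and normalize the nonconstant columns of the Sylvester Hadamard matrix of order $n$. Let $N$ of them form $Q$, and call $m$ others $u_1,\dots,u_m$. Define

$$T_a=\frac{\mathbf 1\mathbf 1^\top}{n}+\frac1{8N}\,Q(A_{\alpha(a)}\otimes I_d)Q^\top+\frac14u_au_a^\top.\tag{5}$$

Each row of $Q$ has squared norm $N/n$, so the entries of each of the last two terms are at most $1/(4n)$ in absolute value. These terms have orthogonal supports in $V$. The first has norm at most $1/4$, and the second has norm exactly $1/4$. Hence (5) is a rational, rapidly mixing environment. Normalize its shared value as

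$$v_r=\frac{m}{dr^2}J_d^{\rm sh}.$$

Let $P$ be an encoder of rank $k$ for any number of tasks. The middle term of (5) alone would contribute $r^2g_r(Q^\top PQ)\le r^2\Theta_rk$ to $mf(P)$. The last term alone would contribute at most $\frac1{16}\sum_a\operatorname{Tr}(Pu_au_a^\top)\le k/16$. The triangle inequality gives $\sqrt{v_r}\le\sqrt{\Theta_r}+1/(4r)$.

In the solvable case, tensor the projection of Proposition 2(i) with $I_d$ and embed it by $Q$. The resulting encoder has $d$ features per task and is orthogonal to every $u_a$. We conclude that

$$\begin{aligned}\mathcal R\text{ solvable}&\ \Longrightarrow\ v_r\ge4-1/r\ \text{ for all even }r,\\ \mathcal R\text{ robustly unsolvable}&\ \Longrightarrow\ \limsup_r v_r\le2.\end{aligned}\tag{6}$$

We may take $\varepsilon$ rational. Suppose the algorithm exists, and let $\widehat v_r$ be its normalized output. Run through $r=2,4,\dots$ and halt when $(2-\varepsilon)\widehat v_r<4-1/r$. By (6), this procedure contradicts $(*)$. □

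The last term of (5) serves only to fix the operator norms. The scores of these instances are small, so the theorem concerns relative error.

## 4 Optimization with Separate Encoders

### 4.1 A Direct Sum Inequality

Let $0\preceq X\preceq I$ act on $V$, with eigenvalues $x_i$. In an orthonormal eigenbasis of $X$, and with $0/0=0$, define

$$h(X)=\frac1m\sum_a\sum_{i,j}\frac{2x_ix_j}{x_i+x_j}(B_a)_{ij}^2=\min_{L_a+L_a^\top=B_a}\frac4m\sum_a\operatorname{Tr}(XL_a^\top L_a).\tag{7}$$

To verify the equality, note that $\operatorname{Tr}(XL^\top L)=\sum_{i,j}x_jL_{ij}^2$. For $i\neq j$, the minimum of $x_jL_{ij}^2+x_iL_{ji}^2$ subject to $L_{ij}+L_{ji}=B_{ij}$ is $B_{ij}^2x_ix_j/(x_i+x_j)$. On the diagonal, $L_{ii}=B_{ii}/2$. The second form in (7) shows that $h$ is concave.

**Theorem 4 (Direct sum inequality).** *Take $D$ possibly different environments with a common action set, and write $h_t$ and $J_u^{{\rm sep},t}$ for the quantities of task $t$. Let $P$ be a projection on the direct sum of their centered spaces, with diagonal blocks $X_1,\dots,X_D$. Then*

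$$f(P)\le\sum_th_t(X_t)\le2\sum_tJ^{{\rm sep},t}_{\operatorname{Tr}X_t}.$$

*The budgets $\operatorname{Tr}X_t$ sum to the rank of $P$.*

*Proof.* Let $L_a$ be the direct sum of the minimizers in (7) for $X_1,\dots,X_D$. Then

$$\|P(L_a+L_a^\top)P\|_F^2\le4\|PL_aP\|_F^2\le4\operatorname{Tr}(PL_a^\top L_a).$$

Since $L_a$ is block diagonal, the right side involves only the diagonal blocks of $P$. Averaging over $a$ proves the first inequality.

For the second, fix a task with block $X$. Let $P_s$ project onto the eigenvectors with $x_i>s$, where $s$ is uniform on $[0,1]$. Its expected rank is $\operatorname{Tr}X$, and

$$\mathbb E f(P_s)=\frac1m\sum_a\sum_{i,j}\min(x_i,x_j)(B_a)_{ij}^2\ge\frac12h(X).\tag{8}$$

The left side is at most $J^{\rm sep}_{\operatorname{Tr}X}$. □

### 4.2 Approximation by Semidefinite Programming

Return to identical tasks and define

$$H_d=\max\{h(X):0\preceq X\preceq I,\ \operatorname{Tr}X=d\}.$$

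**Theorem 5 (Approximation within two).** *For every environment and $1\le d\le n-1$,*

$$H_d/2\le J_d^{\rm sep}\le J_d^{\rm sh}\le H_d.$$

*The value $H_d$ can be computed to additive error $\eta$ in time polynomial in the input length and $\log(1/\eta)$.*

*Proof.* Equation (8) gives the first inequality. For a projection of rank $dD$, Theorem 4 and concavity give $f(P)\le Dh(D^{-1}\sum_tX_t)\le DH_d$. This proves the last inequality.

The case $d=n-1$ forces $X=I$. Otherwise, regard each $B_a$ as a vector in $V\otimes V$. Maximize $\frac2m\sum_a\langle B_a,ZB_a\rangle$ over feasible $X$ and $Z\succeq0$ subject to

$$\begin{pmatrix}Z&Z\\Z&Z\end{pmatrix}\preceq\begin{pmatrix}X\otimes I&0\\0&I\otimes X\end{pmatrix}.$$

Test this constraint on pairs of vectors with a prescribed sum. It holds exactly when $Z$ is below the diagonal operator with entries $x_ix_j/(x_i+x_j)$, so the optimum is $H_d$. The feasible region is bounded. It has the strictly feasible point $X=\theta I$, $Z=\theta I/4$, where $\theta=d/(n-1)$. In a rational basis of $V$, the ellipsoid method gives the stated running time (Grötschel et al., 1988). □

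The lower bound is constructive: one assigns the projections $P_s$ to tasks in the proportions given by $s$. Choosing $L_a=B_a/2$ in (7) also shows that $H_d$ is at most the sum of the $d$ largest eigenvalues of $m^{-1}\sum_aB_a^2$. For commuting kernels that sum equals $J_d$ (Anonymous, 2026, Theorem 5), and hence $G_d=1$.

### 4.3 The Gain from Sharing

**Theorem 6 (Sharpness and undecidability of the gain).** *Every environment has $1\le G_d\le2$. Fix $d\ge1$ and a rational $0<\varepsilon<1/2$. The following statements hold within the class of rapidly mixing environments.*

*(i) No algorithm distinguishes $G_d\ge2-\varepsilon$ from $G_d\le1+\varepsilon$, given that one of them holds.*

*(ii) Some environment has $G_d\ge2-\varepsilon$.*

*(iii) For every computable function $F$, some environment of encoding length $s$ has $G_d\ge2-\varepsilon$, while $J^{(D)}_{dD}\le(1+\varepsilon)DJ_d^{\rm sep}$ for all $D\le F(s)$.*

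*Proof.* The general bound is Theorem 5. Each $J_k^{(D)}$, and hence $J_d^{\rm sep}$, is an algebraic number that can be computed and compared exactly (Tarski, 1951).

For (i), suppose a distinguishing algorithm exists and put $\delta=\varepsilon/2$. For the environment (5), let $v_r'=mJ_d^{\rm sep}/(dr^2)$, so that $G_d=v_r/v_r'$. Process all even $r>1/\delta$ in parallel. Halt if $v_r'<2-\delta$. Also halt if $v_r'\le2+\delta$ and the algorithm reports a small gain.

If $\mathcal R$ is solvable, then $v_r'\ge v_r/2>2-\delta$. Whenever $v_r'\le2+\delta$, the gain is at least $(4-\delta)/(2+\delta)\ge2-\varepsilon$. The procedure never halts.

If $\mathcal R$ is robustly unsolvable, then some such $r$ has $v_r'\le v_r\le2+\delta$. Either $v_r'<2-\delta$, or the gain is at most $(2+\delta)/(2-\delta)\le1+\varepsilon$. The procedure halts in both cases, contradicting $(*)$.

If (ii) failed, always reporting a small gain would solve the problem in (i). If (iii) failed for $F$, that problem could be solved by checking its inequality for every $D\le F(s)$. □

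## 5 Conclusion

Centered and whitened self-prediction is not additive over noninteracting tasks, and its worst-case failure of additivity is exactly a factor of two. Separate encoders obtained from a semidefinite program recover half of the shared value. No algorithm estimates that value within a better constant, even for rapidly mixing kernels. Our hard instances use many actions, and our argument gives no rate of convergence in Proposition 2(ii). The largest gain for a fixed number of actions or tasks remains open.

## A Extended Related Work

**Optimization over matrices of unbounded size.** Our undecidability results rest on Ji et al. (2020). Cleve et al. (2026) transfer their theorem to quadratic tracial objectives in binary observables, obtaining undecidability for some constant gap. For the objective (1), we identify the optimal gap and match it with an efficient algorithm. Our use of tensor powers resembles analytic parallel repetition (Dinur et al., 2015). Here they are applied to a cross term that is not positive, and the analysis uses modular theory.

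**Grothendieck inequalities.** Splitting an operator into parts with row and column bounds is the mechanism of the operator space Grothendieck inequality (Pisier & Shlyakhtenko, 2002; Haagerup & Musat, 2008). Cooney et al. (2011) use that inequality to approximate a quantity involving unbounded entanglement. Two is also the threshold between polynomial time and NP-hardness for the complex noncommutative Grothendieck problem (Naor et al., 2012; Briët et al., 2014), where the matrix size is part of the input.

**Borrowed techniques.** The harmonic mean in (7) is twice the parallel sum of Anderson & Duffin (1969). For one feature, the bound $f\le h$ corresponds to the known comparison between variance and quantum Fisher information (Tóth & Petz, 2013). Equation (8) is a matrix version of threshold rounding for densest subgraph (Charikar, 2000). The encoder in Appendix B.2 is a truncated form of the Poisson kernel of Popescu (1999). In Appendix B.3, the description of fixed points and the central sequence argument are standard, and integration over spectral projections follows Connes (1976).

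## B Proofs for the Main Results

Appendix B.1 compares the two ways of centering. Appendix B.2 proves Proposition 2(i). Appendices B.3 and B.4 prove Proposition 2(ii).

### B.1 The Union of the Tasks

If every $\|B_a\|^2\le1/2$, then the original objective for the kernels $T_a\otimes I_D$ satisfies

$$J_{D-1+k}(T_1\otimes I_D,\dots,T_m\otimes I_D)=D-1+J_k^{(D)}.$$

On the globally centered space, the kernel acts as $E+B_a$, where $E$ projects onto the $(D-1)$-dimensional space of centered functions of the task label. Including this space in the encoder gives the lower bound.

For the upper bound, let $P$ have rank $D-1+k$. By counting dimensions, write $P=P_1+P_2$ with orthogonal projections such that $P_1$ has rank $k$ and $EP_1=0$. Put $t=\operatorname{Tr}(P_2(I-E))$, so that $\|B_aP_2\|_F^2\le t/2$. Then

$$\begin{aligned}\|P(E+B_a)P\|_F^2&\le\|P_1B_aP_1\|_F^2+\|B_aP_2\|_F^2+\|(E+B_a)P_2\|_F^2\\&\le\|P_1B_aP_1\|_F^2+\tfrac t2+(D-1-t)+\tfrac t2.\end{aligned}$$

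Averaging over actions proves the identity.

### B.2 Solvable Systems

*Proof of Proposition 2(i).* Let $O_1,\dots,O_q$ be a real symmetric solution on $\mathbb R^s$. Put $Z_b=O_b/\sqrt q$ and $Z_0=I$, so that $\sum_{b=1}^qZ_b^2=I$. Define maps $\mathbb R^s\to\mathcal F\otimes\mathbb R^s$ by

$$\phi_j=\sum_{|w|=j}e_w\otimes Z_{w_j}\cdots Z_{w_1},\qquad\phi=K^{-1/2}\sum_{j=0}^{K-1}\phi_j.$$

The $\phi_j$ are isometries with orthogonal ranges, so $\phi$ is an isometry. For $b\in[q]$, we have $\ell_b\phi_{j+1}=\phi_jZ_b$ and $\ell_b\phi_0=0$. Therefore

$$\|\ell_b\phi-\phi Z_b\|\le K^{-1/2}\qquad(0\le b\le q).$$

Telescoping within each monomial and using $R(O)=0$ gives $\|R(\sqrt q\,\ell)\ell_b\phi\|\le c_RK^{-1/2}$. The constant $c_R$ is computable from $R$ and $q$ and does not depend on $s$. Hence $\|\phi^\top\Omega\phi\|\le c/K$, with $c$ computable from $\mathcal R$.

On $\mathcal F_K$ we have $(I-\gamma)^2\preceq r\Omega$. Thus $\|\gamma\phi-\phi\|\le\sqrt{rc/K}$, and

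$$\|\phi^\top\gamma\ell_b\gamma\phi-Z_b\|\le\theta:=\frac{1+2\sqrt{rc}}{\sqrt K}.$$

Take $D=s^r$ and $\Phi=\phi^{\otimes r}$, viewed as an isometry from $\mathbb R^D$ to $\mathcal F_K^{\otimes r}\otimes\mathbb R^D$. The matrices $Z_\alpha=2^{-r/2}\bigotimes_iZ_{\alpha_i}$ are symmetric and satisfy $\sum_\alpha Z_\alpha^2=I$. Telescoping over tensor factors gives $\|\Phi^\top A_\alpha\Phi-2Z_\alpha\|\le2r\theta$. By the triangle inequality,

$$\sqrt{g_r(\Phi\Phi^\top)/D}\ge2-2r\theta(q+1)^{r/2}.$$

Choose $K$ so that the subtracted term is at most $1/(4r)$. This choice is computable from $\mathcal R$ and $r$, whether or not a solution exists. Squaring proves the claim. □

### B.3 Densities Invariant under Commuting Families

We use three published facts. Let $\varphi$ be a faithful normal state on a von Neumann algebra, with modular group $\sigma_t$.

- **(F1)** A unital von Neumann subalgebra is the range of a normal conditional expectation preserving $\varphi$ if and only if it is invariant under $\sigma_t$. In that case $\sigma_t$ restricts to the modular group of the restricted state (Takesaki, 1972).
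- **(F2)** The range of a faithful normal conditional expectation on a semifinite algebra is semifinite (Tomiyama, 1959).
- **(F3)** If the algebra has a faithful normal semifinite trace $\tau$, then $\varphi=\tau(\rho\,\cdot)$ for a density $\rho$, and $\sigma_t(x)=\rho^{\mathrm it}x\rho^{-\mathrm it}$. In particular, $\sigma_t$ is inner.

**Lemma 7 (Almost invariant projections).** *Let $\mathcal M$ be a von Neumann algebra with a faithful normal semifinite trace $\tau$, and write $\|x\|_2^2=\tau(x^*x)$. Let $\rho\in L^1(\mathcal M,\tau)$ be positive with $\tau(\rho)=1$. Suppose $L_{ib}\in\mathcal M$, for $i\in\mathbb N$ and $b\in[q]$, satisfy*

$$\sum_bL_{ib}^*L_{ib}\le1,\qquad\sum_bL_{ib}\,\rho\,L_{ib}^*=\rho,\qquad L_{ib}L_{jb'}=L_{jb'}L_{ib}\quad(i\ne j).$$

*Then for every $\delta>0$ there are $i$ and $u>0$ such that $p=\mathbf 1_{(u,\infty)}(\rho)$ satisfies*

$$\sum_b\|(1-p)L_{ib}p\|_2^2<\delta\,\tau(p)<\infty.$$

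*Proof.* **Restriction to the support.** Let $e$ be the support of $\rho$ and let $\mathcal N=e\mathcal Me$. The state $\varphi=\tau(\rho\,\cdot)$ is faithful on $\mathcal N$. Write $\sigma_t$ for its modular group and $\|x\|_\varphi^2=\varphi(x^*x)$.

Since $L_{ib}\rho L_{ib}^*\le\rho$, we have $(1-e)L_{ib}e=0$. The contractions $C_{ib}=L_{ib}e$ therefore lie in $\mathcal N$ and commute for distinct $i$. The normal completely positive map $\Lambda_i(x)=\sum_bC_{ib}^*xC_{ib}$ preserves $\varphi$. As $\Lambda_i(e)\le e$, faithfulness gives $\Lambda_i(e)=e$.

**Fixed points.** Let $\mathcal D_i\subseteq\mathcal N$ be the set of fixed points of $\Lambda_i$. It is closed under adjoints. For $x\in\mathcal D_i$,

$$\sum_b[x,C_{ib}]^*[x,C_{ib}]=\Lambda_i(x^*x)-x^*x.$$

The right side has zero expectation under $\varphi$, so $x$ commutes with every $C_{ib}$. The same holds for $x^*$. Conversely, any element of $\mathcal N$ commuting with every $C_{ib}$ is fixed. Thus $\mathcal D_i$ is the commutant of $\{C_{ib},C_{ib}^*\}_b$ in $\mathcal N$, and it contains $C_{jb}$ for all $j\ne i$.

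Any pointwise ultraweak limit point of the Cesàro means of $\Lambda_i$ is a conditional expectation onto $\mathcal D_i$. It preserves $\varphi$ and is therefore normal. By (F1), $\mathcal D_i$ is invariant under $\sigma_t$.

**Asymptotic modular invariance.** Let $\mathcal A_j$ be the unital von Neumann subalgebra of $\mathcal N$ generated by all $\sigma_t(C_{j'b})$ with $j'\le j$. The preceding step shows that $\mathcal A_j\subseteq\mathcal D_i$ for $i>j$. Let $\mathcal A$ be generated by the increasing union of the $\mathcal A_j$. It is invariant under $\sigma_t$, so it is semifinite by (F1) and (F2).

Fix $t$. By (F1) and (F3), there is a unitary $v\in\mathcal A$ with $\sigma_t(x)=vxv^*$ for all $x\in\mathcal A$. Given $\eta>0$, strong density provides $j$ and $v'\in\mathcal A_j$ such that $z=v-v'$ has $\|z\|_\varphi<\eta$. For $i>j$ we have $[v,C_{ib}]=zC_{ib}-C_{ib}z$. Here $\|C_{ib}z\|_\varphi<\eta$, and

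$$\|zC_{ib}\|_\varphi^2\le\varphi(\Lambda_i(z^*z))<\eta^2.$$

Right multiplication by $v^*$ preserves $\|\cdot\|_\varphi$ on $\mathcal A$, because $\varphi\circ\sigma_t=\varphi$. Consequently, for each $t$,

$$\|\sigma_t(C_{ib})-C_{ib}\|_\varphi=\|[v,C_{ib}]\|_\varphi\longrightarrow0\qquad(i\to\infty).\tag{9}$$

**Spectral projections.** Left and right multiplication by $\rho$ have a joint spectral measure on $L^2(\mathcal N,\tau)$, with coordinates $(x,y)\in(0,\infty)^2$. Evaluate this measure at the vectors $C_{ib}\rho^{1/2}$ and sum over $b$. The result is a probability measure $\nu_i$, and

$$\int\big|(x/y)^{\mathrm it}-1\big|^2\,d\nu_i=\sum_b\|\sigma_t(C_{ib})-C_{ib}\|_\varphi^2.$$

By (9) and Lévy's continuity theorem, the law of $\log(x/y)$ under $\nu_i$ converges to the point mass at zero. With $p_u=\mathbf 1_{(u,\infty)}(\rho)$, Fubini's theorem gives

$$\int_0^\infty\sum_b\|(1-p_u)L_{ib}p_u\|_2^2\,du=\int\Big(1-\frac xy\Big)_+d\nu_i\longrightarrow0.$$

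The last integrand is a bounded continuous function of $\log(x/y)$ that vanishes at zero. On the other hand, $\int_0^\infty\tau(p_u)\,du=\tau(\rho)=1$ and $\tau(p_u)\le1/u$. For large $i$, some $u$ therefore has the required property. □

### B.4 Robustly Unsolvable Systems

*Proof of Proposition 2(ii).* Suppose the conclusion fails. Then there is $\varepsilon>0$ such that, for infinitely many even $r$, some positive contraction $P_r$ of rank $k_r\ge1$ has $g_r(P_r)\ge(2+2\varepsilon)k_r$. Let $D_r$ be its task count. We construct approximate solutions of $\mathcal R$.

**Isolating the cross term.** Work on $\mathcal K_r$, the complexification of $\mathcal F^{\otimes r}\otimes\mathbb R^{D_r}$. The operator $Y_r=\Gamma P_r\Gamma$ is a positive contraction of rank at most $k_r$. By (4),

$$g_r(P_r)=2\sum_\alpha\operatorname{Tr}(Y_rL_\alpha Y_rL_\alpha^*)+2\sum_\alpha\operatorname{Tr}(Y_rL_\alpha Y_rL_\alpha).$$

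Equation (2) gives $\sum_\alpha L_\alpha^*L_\alpha\preceq I$, so the first sum is at most $\operatorname{Tr}Y_r\le k_r$. Therefore $W_r=\sum_\alpha L_\alpha Y_rL_\alpha$ satisfies

$$\operatorname{Tr}(Y_rW_r)\ge\varepsilon k_r.\tag{10}$$

Let $L_{ib}$ denote $\ell_b$ acting on factor $i$, and put $\Psi_i(X)=\sum_{b=1}^qL_{ib}XL_{ib}$. These maps commute. They are Frobenius contractions, since (2) gives $\|\Psi_i(X)\|_F^2=\sum_{b=1}^q\|L_{ib}X\|_F^2$. Moreover,

$$W_r=\prod_{i=1}^r\frac{\mathrm{id}+\Psi_i}{2}\,(Y_r).$$

In particular, $\|W_r\|_F^2\le k_r$.

**Approximate invariance and relations.** Set $X_0=Y_r$ and $X_i=(X_{i-1}+\Psi_iX_{i-1})/2$. Commutativity, contractivity, and the parallelogram law give

$$\|W_r-\Psi_iW_r\|_F^2\le\|X_{i-1}-\Psi_iX_{i-1}\|_F^2\le4\big(\|X_{i-1}\|_F^2-\|X_i\|_F^2\big).$$

These errors sum to at most $4k_r$. Relabel the factors so that the errors are nondecreasing. Then

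$$\|W_r-\Psi_iW_r\|_F^2\le\frac{4k_r}{r-i+1}.\tag{11}$$

For $R\in\mathcal R$, write $R_i=R(\sqrt q\,L_{i1},\dots,\sqrt q\,L_{iq})$. Left multiplication by $R_i$ commutes with $\Psi_j$ for $j\ne i$. Hence (3) gives

$$\|R_iW_r\|_F\le\frac12\sum_{b=0}^q\|R_iL_{ib}\Gamma\|\,\|P_r\Gamma\|_F\le\frac{q+1}{4}\sqrt{\frac{k_r}{r}}.\tag{12}$$

**Passing to a semifinite algebra.** Fix a free ultrafilter $\omega$ on the chosen values of $r$. Let $\mathcal H$ be the Hilbert space ultraproduct of the Hilbert–Schmidt classes of $\mathcal K_r$, with inner products $\operatorname{Tr}(x^*y)/k_r$. Let $\mathcal B$ be the C\*-algebra of norm bounded sequences of operators on $\mathcal K_r$. It acts on $\mathcal H$ from both sides. Each $L_{ib}$ defines an element of $\mathcal B$, with arbitrary values at the finitely many indices $r<i$.

Let $\mathcal I\subseteq\mathcal B$ be the self-adjoint ideal of sequences of rank $O(k_r)$, and let $\mathcal H_0$ be the closure of its image in $\mathcal H$. This image is a Hilbert algebra: the inner product is tracial, multiplication by each element is bounded, and each element equals its product with its sequence of support projections.

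By the theory of Hilbert algebras (Dixmier, 1981, Part I, Chapters 5–6), $\mathcal H_0=L^2(\mathcal M,\tau)$. Here $\mathcal M$ is the commutant of the right multiplications by $\mathcal I$, and $\tau$ is a faithful normal semifinite trace. The left action of $\mathcal B$ therefore gives a unital \*-homomorphism $\mathcal B\to\mathcal M$. Taking adjoints shows that the right action is right multiplication by the same images. We keep the names $L_{ib}$ and $R_i$ for these images.

The subspace $\mathcal H_0$ is invariant under both actions of $\mathcal B$ and their adjoints. The orthogonal projection onto it thus commutes with both actions. Let $W\in\mathcal H_0$ be the projection of $(W_r)\in\mathcal H$. Since $(Y_r)\in\mathcal I$, equation (10) shows that $W\ne0$. Equations (11) and (12) give, for every $i$ and $R$,

$$W=\sum_{b=1}^qL_{ib}WL_{ib},\qquad R_iW=0.$$

Using $L_{ib}L_{ib'}^*=\delta_{bb'}1$, we obtain

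$$WW^*=\sum_{b=1}^qL_{ib}WW^*L_{ib}^*.$$

Fix $0<\delta<1$ and apply Lemma 7 to $\rho=WW^*/\|W\|_2^2$. It provides an index $i$ and a nonzero projection $p$ of finite trace. This projection lies below the left support of $W$, so $R_ip=0$. Thus

$$\sum_{b=1}^q\|(1-p)L_{ib}p\|_2^2+\sum_{R\in\mathcal R}\|R_ip\|_2^2<\delta\|p\|_2^2.\tag{13}$$

**Returning to matrices.** Approximate $p$ in $L^2$ by the image $x$ of a self-adjoint sequence $(x_r)\in\mathcal I$. The projections $p_r=\mathbf 1_{(1/2,\infty)}(x_r)$ form an element of $\mathcal I$. Its image $p'$ commutes with $x$, and

$$(2x-1)p'\ge0\ge(2x-1)(1-p').$$

Every projection $y$ of finite trace has $\|x-y\|_2^2=\|x\|_2^2-\tau(y(2x-1))$, so $p'$ is a projection nearest to $x$. Hence $\|p'-p\|_2\le2\|x-p\|_2$. If $x$ is close enough to $p$, the strict inequality (13) also holds for $p'$. By the definition of the ultraproduct, some $r\ge i$ then has

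$$\sum_{b=1}^q\|(1-p_r)L_{ib}p_r\|_F^2+\sum_{R\in\mathcal R}\|R_ip_r\|_F^2<\delta\operatorname{rank}p_r.\tag{14}$$

On the nonzero, finite dimensional range of $p_r$, define $O_b=\sqrt q\,p_rL_{ib}p_r$. Write $\operatorname{tr}$ for the normalized trace there and $|\cdot|$ for the normalized Frobenius norm. Implied constants below depend only on $\mathcal R$.

By (14), inserting $p_r$ between the factors of a monomial, from right to left, changes its compression by $O(\sqrt\delta)$ in this norm. Hence $|R(O_1,\dots,O_q)|=O(\sqrt\delta)$ for every $R\in\mathcal R$. In particular, $\operatorname{Re}\operatorname{tr}(O_b^2)\ge1-O(\sqrt\delta)$. Equation (2) also gives $\sum_bO_b^*O_b\preceq qI$. Therefore

$$\sum_b|O_b-O_b^*|^2=2\sum_b\operatorname{tr}(O_b^*O_b)-2\sum_b\operatorname{Re}\operatorname{tr}(O_b^2)=O(\sqrt\delta).$$

The Hermitian matrices $(O_b+O_b^*)/2$ have operator norm at most $\sqrt q$ and satisfy every relation up to $O(\delta^{1/4})$. Letting $\delta\to0$ contradicts robust unsolvability. □
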